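\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\normal}{\mathrm{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ep}{\mathrm{E}_{\pi_d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Acceptance rates, autocorrelation times, and optimal cost of MCMC
with arbitrary stochastic autoregressive proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Norton and Fox found high-dimensional limits for the acceptance probability and
jump size of Metropolis-Hastings algorithms with autoregressive proposals, when
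the target has a density with respect to a Gaussian with precision matrix $A$.
They require the proposal to be diagonal in an eigenbasis of $A$ and, for
non-Gaussian targets, to have vanishing jumps. We remove both requirements. Our
formulae hold in each dimension $d$: they are exact for Gaussian targets and come
with an error bound otherwise. We also give dimension-free upper and lower bounds
for the worst-case integrated autocorrelation time. These determine, up to
constants, the best proposal that can be formed with $L\le d/120$ multiplications
by $A$. Over matrices with condition number $\kappa$, the minimax autocorrelation
time is of order $1+\kappa d^{1/(4L+1)}/L^2$. The optimal number of
multiplications per effective sample is therefore of order
$\min\{d,\sqrt\kappa+\log d/\log(\ee+\log d/\sqrt\kappa)\}$.
\end{abstract}

\section{Introduction}

We study Metropolis-Hastings (MH) algorithms on $\bbR^d$ that, from state $x$,
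make the \emph{stochastic AR(1) proposal}
\begin{equation}\label{eq:ar1}
 y=Gx+g+\nu,\qquad \nu\sim\normal(0,\Sigma).
\end{equation}
The matrix $G$ and vector $g$ are arbitrary, and $\Sigma$ is symmetric positive
definite (s.p.d.). If $q(x,y)$ is the density of \eqref{eq:ar1} and $\pi_d$ is the
target, the next state $x'$ is $y$ with probability
\[
 \alpha(x,y)=1\wedge\frac{\pi_d(y)q(y,x)}{\pi_d(x)q(x,y)},
\]
and is $x$ otherwise. The target is specified through a Gaussian reference measure
with s.p.d.\ precision matrix $A$:
\[
 \frac{\dd\pi_d}{\dd\tilde\pi_d}(x)=\rho(x)=\exp(-\phi_d(x)),\qquad
 \tilde\pi_d=\normal(A^{-1}b,A^{-1}).
\]

This framework is due to Norton and Fox \cite{NF}, who built on \cite{BRS}. It
covers the simplified Langevin algorithm (SLA), its implicit and multi-step
versions, and hybrid Monte Carlo (HMC) with the dynamics of $\tilde\pi_d$. Their
main results \cite[Thms.~4.2, 4.5, 5.5, 5.9]{NF} describe the expected acceptance
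probability and expected squared jump size as $d\to\infty$. The results are
restricted in three ways. First, $G$ and $\Sigma$ must be functions of $A$, and
$G$ must have spectral radius below one. Second, for non-Gaussian targets the jumps
must vanish in the limit, which excludes HMC with a fixed integration time. Third,
jump size stands in for the integrated autocorrelation time, of which it gives only
a lower bound.

We address all three. The starting point is a linear change of variables under
which \emph{every} proposal \eqref{eq:ar1} has the acceptance ratio of a random walk
with drift. This gives exact formulae for Gaussian targets
(Theorem~\ref{thm:gauss}), and formulae with error bounds for non-Gaussian targets
and jumps of any size (Theorem~\ref{thm:ng}). It also leads to two-sided bounds for
a worst-case autocorrelation time $\cT$, taken over all statistics with bounded
fourth moment (Theorem~\ref{thm:iact}).

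With these bounds one can optimize over the whole class of proposals. The
computational model in \cite{NF} charges for multiplications by $A$, and that paper
tunes the step size and number of steps of particular methods. We allow any linear
proposal that uses $L$ multiplications. For $L\le d/120$, the smallest $\cT$ that
can be guaranteed for matrices of condition number $\kappa$ is
\begin{equation}\label{eq:rate}
 \cT\asymp 1+\frac{\kappa\,d^{1/(4L+1)}}{L^2},
\end{equation}
with constants independent of $L$, $d$ and $\kappa$ (Theorem~\ref{thm:opt}). In
particular, if $\kappa\ge\log^2d$ then $\mathcal O(\sqrt\kappa)$ multiplications and
$\mathcal O(1)$ evaluations of $\phi_d$ per effective sample suffice. The usual
scalings of Langevin and Hamiltonian proposals \cite{RR,BPRSS} correspond to
$\kappa d^{1/3}$ and $\sqrt\kappa\,d^{1/4}$ multiplications.

Exact acceptance formulae are known for random-walk Metropolis (RWM) \cite{SR}, from
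which we take the device of conditioning on the increment, and for HMC on a
one-dimensional Gaussian \cite{CSS}. The latter paper also has a limit theorem for
multivariate Gaussians. For product targets, general scaling theories are given in
\cite{VK,DSZ}. Proposals with variance $d^{-1/5}$ are constructed in \cite{DRVZ},
and with variance $d^{-\mu}$, for any fixed $\mu>0$, in \cite{DSZ}. Those papers
allow non-Gaussian products, which we do not. In our setting \eqref{eq:rate} adds the
best possible exponent for each cost, and lets the order of the method grow with $d$.

Diffusion limits such as \cite{PST} do not by themselves bound autocorrelation times
from above. Such bounds follow from spectral gaps, which are available for RWM
\cite{ALPW24} and for proposals that are reversible for the reference measure
\cite{HSV,KR}. For a scalar autoregression that preserves a Laplace approximation,
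Pitt \cite{Pitt} bounds the autocorrelation time of functions of a fixed block of
coordinates, after adding heavier-tailed moves. Our proposals need not preserve
$\tilde\pi_d$, and their spectral gaps can be far smaller than $1/\cT$. We therefore
use a weakened Poincar\'e inequality, in the spirit of \cite{ALPW22}.

For Gaussian targets, HMC with long random trajectories mixes in
$\sqrt\kappa\,d^{1/4}$ multiplications, up to logarithms \cite{AGS}. Polynomial
approximation of $A^{-1/2}$ gives an approximate sample in about
$\sqrt\kappa\log d$ multiplications, and this is nearly optimal when starting from
scratch \cite{Chewi}. Our result shows that a chain in equilibrium can do better,
without bias and for non-Gaussian targets. The use of Chebyshev polynomials and matrix
splittings in autoregressive samplers comes from \cite{FP}.

Section~\ref{sec:nf} contains the change of variables. Sections~\ref{sec:g}
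and~\ref{sec:ng} treat Gaussian and non-Gaussian targets. Section~\ref{sec:ex} works
through the standard examples and then finds the optimal proposals, and
Section~\ref{sec:disc} discusses what remains open. The longer proofs are collected in
the appendix.

\subsection{Notation}

The affine map $x\mapsto A^{1/2}(x-A^{-1}b)$ preserves acceptance probabilities. It
takes $\tilde\pi_d$ to $\normal(0,I)$ and replaces $G$, $g$, $\Sigma$ by
\[
 A^{1/2}GA^{-1/2},\qquad A^{1/2}\big(g-(I-G)A^{-1}b\big),\qquad A^{1/2}\Sigma A^{1/2}.
\]
We use these \emph{standard coordinates} unless we say otherwise. They are needed for
analysis only. Put
\begin{gather*}
 S=(I-G)(I-G)^T+\Sigma,\qquad D=(I-G)^TS^{-1/2},\qquad B=I-DD^T,\\
 K=B^{-1/2}(S^{1/2}-2D),\qquad k=S^{-1/2}g.
\end{gather*}
Since $D^TD=I-S^{-1/2}\Sigma S^{-1/2}$, the operator norm satisfies $\|D\|<1$, and $B$
is s.p.d. Let $\delta$ be the smallest eigenvalue of $\Sigma$, let $s=\|K\|_F$ be the
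Frobenius norm, and set
\[
 \sigma^2=s^2+4|k|^2,\qquad J=\big(\ee^{|k|^2}\det(I+\tfrac14K^TK)\big)^{1/4}.
\]
Then $1+\sigma^2/4\le J^4\le\ee^{\sigma^2/4}$. If $G$ and $\Sigma$ are diagonal, then so
is $K$, with entries
\begin{equation}\label{eq:diag}
 K_i=(G_i^2+\Sigma_i-1)/\sqrt{\Sigma_i}.
\end{equation}

Let $\Phi$ be the distribution function of $\xi\sim\normal(0,1)$. For $a\ge0$ define
\[
 \Psi_a(t)=\E\big[1\wedge\ee^{t-a^2/2+a\xi}\big].
\]
For $a>0$ this equals $\Phi(t/a-a/2)+\ee^t\Phi(-t/a-a/2)$, so
$\partial_a\Psi_a(t)=-\Phi'(t/a-a/2)$. Hence $\Psi$ is Lipschitz with constant
$(2\pi)^{-1/2}$ in $a$, and with constant $1$ in $t$.

We write $\Ep$ for expectation when $x\sim\pi_d$ and $y$ follows \eqref{eq:ar1}. Plain
$\E$ and the norms $\|\cdot\|_p$ refer to $x\sim\tilde\pi_d$. The letters $c,C$ are
positive constants that may change between lines. They are absolute, except that they may
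depend on the constants in any assumption in force. We write $\asymp$ for equality up to
such constants.

\section{A normal form for an AR(1) proposal}\label{sec:nf}

Let $\Gamma(x,y)=\tilde\pi_d(x)q(x,y)$ and $Z=\log(\Gamma(y,x)/\Gamma(x,y))$. For any
integrable $F$,
\begin{equation}\label{eq:swap}
 \E[F(y,x)\ee^Z]=\E[F(x,y)],\qquad
 \Ep[F\alpha]=\E[FW],\quad\text{where } W=\rho(x)\wedge\rho(y)\ee^Z.
\end{equation}

\begin{lemma}\label{lem:nf}
Let $x\sim\tilde\pi_d$, $w=S^{-1/2}(y-x)$ and $\zeta=B^{-1/2}(x+D(w-k))$. Then
$w\sim\normal(k,I)$ and $\zeta\sim\normal(0,I)$ are independent, and
\begin{equation}\label{eq:Z}
 Z=-\zeta^TKw-\tfrac12|Kw|^2-2k^Tw.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ar1},
\begin{equation}\label{eq:w}
 w=k-D^Tx+S^{-1/2}\nu.
\end{equation}
So $w$ has mean $k$ and covariance $I$, and $\mathrm{Cov}[x,w]=-D$. It follows that
$x+D(w-k)$ is centred, is uncorrelated with $w$, and has covariance $B$. This proves the
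first claim, and shows that $\Gamma\propto\exp(-\frac12|\zeta|^2-\frac12|w-k|^2)$.
Exchanging $x$ and $y$ sends $w$ to $-w$, and sends $\zeta$ to
\[
 B^{-1/2}\big(x+S^{1/2}w+D(-w-k)\big)=\zeta+Kw.
\]
Taking the ratio of the two densities gives \eqref{eq:Z}.
\end{proof}

Thus $Z$ is the log acceptance ratio of the random-walk proposal $\zeta\mapsto\zeta+Kw$
for a standard normal target. In particular, $\sigma=0$ exactly when \eqref{eq:ar1} is
$\tilde\pi_d$-reversible.

\begin{lemma}\label{lem:mom}
We have $\big\||Kw|-s\big\|_2\le(\sqrt2+|k|)\|K\|$ and
$\big\||Kw|-s\big\|_4\le C(1+|k|)\|K\|$. If $\|K\|\le1/25$, $|a|\le7$ and $|a'|\le8$, then
$\E[\exp(aZ+a'k^Tw)]\le\ee^{C\sigma^2}$.
\end{lemma}

\begin{proof}
Let $\eta=w-k$. If $K\neq0$ then
$\big||Kw|-s\big|\le|Kk|+\big||K\eta|^2-s^2\big|/s$. The centred quadratic form
$|K\eta|^2-s^2$ has $L^2$ norm $\sqrt2\|K^TK\|_F\le\sqrt2s\|K\|$, and its $L^4$ norm is at
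most a constant multiple of this. The first two bounds follow.

By \eqref{eq:Z},
\begin{equation}\label{eq:mgf}
 \E[\ee^{aZ}\mid w]=\exp\big(\tfrac12a(a-1)|Kw|^2-2ak^Tw\big).
\end{equation}
The quadratic term is at most $28|Kw|^2\le56|K\eta|^2+|k|^2$. Since $224\|K\|^2<1/2$,
\[
 \E[\ee^{112|K\eta|^2}]=\det(I-224K^TK)^{-1/2}\le\ee^{224s^2}.
\]
Now use the Cauchy-Schwarz inequality and $k^Tw\sim\normal(|k|^2,|k|^2)$.
\end{proof}

\section{Gaussian targets}\label{sec:g}

The next theorem evaluates the quantities that \cite[Thms.~4.2 and 4.5]{NF} describe
asymptotically. It needs no commutation, convergence or Lyapunov condition.

\begin{theorem}\label{thm:gauss}
Suppose $\pi_d=\tilde\pi_d$ and the chain is in equilibrium. For every $d$, every proposal
\eqref{eq:ar1} and every $v\in\bbR^d$,
\begin{align*}
 \E[\alpha(x,y)]&=\E\big[\Psi_{|Kw|}(-2k^Tw)\big],\\
 \E[(v^T(x'-x))^2]&=\E\big[(v^TS^{1/2}w)^2\,\Psi_{|Kw|}(-2k^Tw)\big],
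\end{align*}
where $w\sim\normal(k,I)$. When $k=0$ the factor $\Psi$ is $2\Phi(-|Kw|/2)$.
\end{theorem}

\begin{proof}
Given $w$, the variable $Z$ is normal with mean $-2k^Tw-\frac12|Kw|^2$ and variance
$|Kw|^2$. Hence $\E[\alpha\mid w]=\Psi_{|Kw|}(-2k^Tw)$, and $y-x=S^{1/2}w$.
\end{proof}

\begin{corollary}\label{cor:gauss}
In Theorem~\ref{thm:gauss},
\[
 \big|\E[\alpha]-2\Phi(-\sigma/2)\big|\le(1+|k|)\|K\|
 \qquad\text{and}\qquad
 \tfrac12J^{-4}\le\E[\alpha]\le J^{-2}.
\]
Along any sequence of proposals, $\E[\alpha]$ is bounded away from zero if and only if
$\sigma$ is bounded.
\end{corollary}

\begin{proof}
We have $\E[\Psi_s(-2k^Tw)]=\Psi_\sigma(0)=2\Phi(-\sigma/2)$, so the first bound follows
from Lemma~\ref{lem:mom} and the Lipschitz property of $\Psi$. Integrating \eqref{eq:mgf}
with $a=1/2$ gives
\begin{equation}\label{eq:aff}
 \E[\ee^{Z/2}]=J^{-2}.
\end{equation}
Finally, $1\wedge\ee^Z\le\ee^{Z/2}$ and
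$\E[\ee^{Z/2}]^2\le\E[1\wedge\ee^Z]\,\E[1\vee\ee^Z]\le2\E[\alpha]$.
\end{proof}

\section{Non-Gaussian targets}\label{sec:ng}

\subsection{Expected acceptance probability and jump size}

Let $\epsilon_n$ be the infimum of $\|\rho-\E[\rho\mid Ux]\|_2$ over orthogonal projections
$U$ of rank at most $n$. It is small when the likelihood mostly informs $n$ directions.
Define
\[
 \bar\alpha(x,y)=\Psi_s\big(\phi_d(x)-\phi_d(y)-2g^TS^{-1}(y-x)\big).
\]
This is the acceptance probability obtained when the first two terms of \eqref{eq:Z} are
replaced by independent $\normal(-s^2/2,s^2)$ noise. Noise of this form is familiar from
pseudo-marginal methods \cite{PSGK}.

\begin{theorem}\label{thm:ng}
Suppose $\|K\|\le1/25$ and $\|\rho\|_2<\infty$. Then, in equilibrium, for every $n\ge1$ and
$v\in\bbR^d$,
\begin{align*}
 \big|\Ep[\alpha]-\Ep[\bar\alpha]\big|&\le E_n,\\
 \big|\Ep[(v^T(x'-x))^2]-\Ep[(v^T(y-x))^2\bar\alpha]\big|&\le E_n\,v^TSv,
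\end{align*}
where $E_n=C\ee^{C\sigma^2}\big(\epsilon_n+\|\rho\|_2\sqrt n\,\|K\|\big)$.
\end{theorem}

Small $\|K\|$ does not force small jumps. For instance, $K=0$ for an independent draw from
$\tilde\pi_d$. To compare with \cite{NF} we use the following condition.

\begin{assumption}\label{ass:lip}
There are orthonormal coordinates and weights $c_i>0$ such that, uniformly in $d$:
$\sum_ic_i$ is bounded, $\rho$ is bounded, and for each $R$ the function $\rho$ is Lipschitz
on $\{|x|_*\le R\}$ in the norm $|x|_*=(\sum_ic_ix_i^2)^{1/2}$.
\end{assumption}

\begin{corollary}\label{cor:ng}
Suppose Assumption~\ref{ass:lip} holds, $\|K\|\to0$ and $\sigma$ is bounded as
$d\to\infty$. Then $\inf_nE_n\to0$.

If also $\|S\|\to0$ and $\phi_d(x)-\phi_d(y)\to0$ in probability in equilibrium, then
\[
 \Ep[\alpha]=2\Phi(-\sigma/2)+\mathrm o(1),\qquad
 \Ep[(v^T(x'-x))^2]=\big(2\Phi(-\sigma/2)+\mathrm o(1)\big)v^TSv,
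\]
the latter for all directions with $(v^Tg)^2=\mathrm o(v^TSv)$.
\end{corollary}

The setting of \cite[Thms.~5.5 and 5.9]{NF} is a special case of the second part. In the
notation of that paper, Assumptions~5.2 and~5.3 give Assumption~\ref{ass:lip} with
$c_i=\lambda_i^{4r-2}$. (Here the smallest eigenvalue of $A$ is taken to be bounded away
from zero, as it is in their comparison of norms.) Their conditions on the proposal give
$G_i\to1$ and $\Sigma_i=\tilde r_i\hat g_i\to0$ uniformly, so $\|S\|\to0$. Their quantities
$T_{5i}$ and $T_{2i}$ satisfy
\[
 |T_{5i}|=|G_iK_i|,\qquad
 |T_{2i}|=|g_i|\Sigma_i^{-1/2}(\Sigma_i+G_i+G_i^2)\ge|k_i|
\]
for large $d$, so $K_i$ and $k_i$ are $\mathcal O(d^{-1/2})$. Lastly,
$\phi_d(x)-\phi_d(y)\to0$ by \cite[Lem.~A.3]{NF}.

\subsection{Integrated autocorrelation time}

For the chain $x^{(1)},x^{(2)},\dots$ in equilibrium, let
\[
 \mathrm{var}(f)=\lim_{n\to\infty}\frac1n\mathrm{Var}\Big[\sum_{j=1}^nf(x^{(j)})\Big],
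 \qquad
 \cT=\sup_{\Ep[f^4]\le1}\big(\mathrm{var}(f)+\mathrm{Var}_{\pi_d}[f]\big).
\]
The integrated autocorrelation time $\mathrm{var}(f)/\mathrm{Var}_{\pi_d}[f]$ of any
statistic is at most $\cT$ times the square root of its kurtosis. We call $\cT$ the
\emph{worst-case autocorrelation time}. To estimate it we need integrability of $\phi_d$,
but no continuity, convexity or low-dimensional structure.

\begin{assumption}\label{ass:mom}
There is a constant $M$ such that $\E[\exp(9|\phi_d(x)|)]\le M$.
\end{assumption}

This holds uniformly in $d$ if $\phi_d$ is uniformly bounded. By Gaussian concentration it
also holds if $|\phi_d(x)|\le C(1+|x|_*^p)$ with $p<2$ and $\sum_ic_i$ bounded.

\begin{theorem}\label{thm:iact}
Suppose Assumption~\ref{ass:mom} holds. Then every proposal \eqref{eq:ar1} satisfies
\begin{equation}\label{eq:lower}
 \cT\ge cJ(1+\delta^{-1}).
\end{equation}
If $\|K\|\le1/25$, then
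\begin{equation}\label{eq:two}
 c\,\ee^{\sigma^2/17}\,\delta^{-1}\le\cT\le C\ee^{C\sigma^2}\delta^{-1}.
\end{equation}
\end{theorem}

In the original coordinates, $\delta$ is the smallest eigenvalue of $\Sigma A$. So once
$\|K\|$ is small and $\sigma$ is bounded, the order of $\cT$ is fixed by the noise alone.
This characterizes dimension independence, for which \cite[Cor.~5.8]{NF} considers
sufficient conditions in terms of jump size.

\begin{corollary}
Suppose Assumption~\ref{ass:mom} holds uniformly in $d$ and $\|K\|\le1/25$. Then $\cT$ is
bounded as $d\to\infty$ if and only if $\sigma$ and $\delta^{-1}$ are bounded.
\end{corollary}

The upper bound needs some restriction on $\|K\|$. The independence proposal
$\normal(0,1/2)$ for the target $\normal(0,1)$ has $\cT=\infty$, by the criterion of
\cite{DL}. Nor can the fourth moment in $\cT$ be replaced by the second. For SLA with
target $\normal(0,I)$ and step $h=d^{-1/3}$, the acceptance probability at the mode is
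$(1+h^2/4)^{-d/2}$. The spectral gap is therefore at most $\exp(-cd^{1/3})$, an effect
observed in \cite{LST}, whereas $\cT\asymp d^{1/3}$.

\section{Examples}\label{sec:ex}

Throughout this section, statements about $\cT$ are made under Assumption~\ref{ass:mom}. In
the first two examples we follow \cite{NF}. The eigenvalues of the preconditioned precision
matrix are $\lambda_i^2$, with $\lambda_i\asymp i^a$ for some $a\ge0$. The proposals have
$k=0$, and are diagonal after a rotation of standard coordinates. Constants in these two
examples may depend on the fixed tuning parameters.

\subsection{Discretized Langevin diffusion and multi-step proposals}

Take a fixed number $L$ of steps of the $\theta$-method with step $h=l^2d^{-1/3-2a}$, and
put $z_i=h\lambda_i^2$. Then
\[
 G_i=\Big(\frac{1-(1-\theta)z_i/2}{1+\theta z_i/2}\Big)^L,\qquad
 \Sigma_i=\frac{1-G_i^2}{1+(2\theta-1)z_i/4}.
\]
Uniformly in $i$, we get $\Sigma_i=(1+\mathrm o(1))Lz_i$ and, from \eqref{eq:diag},
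$K_i=(1+\mathrm o(1))\frac{1-2\theta}{4}\sqrt L\,z_i^{3/2}$. So $\|K\|\to0$ and $\sigma$ is
bounded. Corollary~\ref{cor:ng} recovers the acceptance probabilities and jump sizes of
\cite[Thms.~6.2 and 6.4]{NF}. Theorem~\ref{thm:iact} adds that $\cT\asymp d^{1/3+2a}$.

\subsection{Hybrid Monte Carlo}

Take $L=\lfloor T/h\rfloor$ leapfrog steps for $\tilde\pi_d$, with $T$ fixed and
$h=ld^{-1/4-a}$. Put $z_i=h^2\lambda_i^2/4$ and $\theta_i=\arccos(1-2z_i)$, and suppose that
no $\sin(L\theta_i)$ vanishes. Then
\[
 G_i=\cos(L\theta_i),\qquad \Sigma_i=\frac{\sin^2(L\theta_i)}{1-z_i},\qquad
 K_i=z_i\sqrt{\Sigma_i}=\mathcal O(d^{-1/2}).
\]
The result \cite[Thm.~6.7]{NF} for this algorithm is confined to $\phi_d=0$. For every target
satisfying Assumption~\ref{ass:lip}, Corollary~\ref{cor:ng} gives
\[
 \Ep[\alpha]=\Ep\big[\Psi_\sigma(\phi_d(x)-\phi_d(y))\big]+\mathrm o(1),\qquad
 \sigma^2=\frac{h^4}{16}\sum_i\lambda_i^4\sin^2(L\theta_i)+\mathrm o(1),
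\]
and the corresponding formula for jump size. Theorem~\ref{thm:iact} gives
$\cT\asymp\max_i\sin^{-2}(L\theta_i)$, which quantifies the familiar resonance of HMC. The
choice $L\theta_i\approx\pi$ maximizes the proposed jump in direction $i$, but makes $\cT$
large.

\subsection{Optimal polynomial proposals}

We return to the original coordinates, and scale $A$ so that its spectrum lies in
$[1/\kappa,1]$, where $\kappa\ge2$. A preconditioner $V$ is included by replacing $A$ with
$V^{1/2}AV^{1/2}$. For $L\ge1$, let $\cP_L$ consist of the proposals \eqref{eq:ar1} of the form
\begin{equation}\label{eq:poly}
 y=p_0(A)x+g+\sum_{j\ge1}p_j(A)\xi_j.
\end{equation}
Here the sum is finite, the $\xi_j$ are independent $\normal(0,I)$ vectors, and the $p_j$ are
real polynomials of degree at most $L$. The polynomials and $g$ may depend on the target in
any way.

Horner's rule evaluates \eqref{eq:poly} with $L$ multiplications by $A$. Conversely, any
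proposal built from $x$, fixed vectors and standard normal vectors, by fixed linear
combinations and $L$ multiplications, has this form. Examples are $L$-step SLA, $L$-step HMC,
and explicit Runge-Kutta or splitting schemes for the linear dynamics.

We now define two proposals. Let $n=\lceil L/2\rceil$, and let $F$ be the polynomial of degree
$2n-2$ given by
\[
 F(\sin^2\theta)=\frac1n\sum_{j=0}^{n-1}\frac{\sin^2((2j+1)\theta)}{\sin^2\theta}.
\]
Let $(P,Q)$ be one of the pairs
\begin{align}
 P(z)&=1-zF(z), & Q(z)&=F(z)(1+P(z))+(4z)^{2L},\label{eq:first}\\
 P(z)&=1-z(1-z^{2L+1})F(z), & Q(z)&=F(z)(1+P(z)).\label{eq:second}
\end{align}
We show in the appendix that $Q>0$ on $\bbR$. Hence $Q=Q_1^2+Q_2^2$ for real polynomials of at
most half its degree. The proposal is
\begin{equation}\label{eq:optprop}
 y=P(hA)x+g+\sqrt h\,\big(Q_1(hA)\xi_1+Q_2(hA)\xi_2\big),\qquad
 h=\tfrac14(625d)^{-1/(4L+1)},
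\end{equation}
with $g=(I-P(hA))A^{-1}b$. Since $P(0)=1$, the vector $g$ is a polynomial in $A$ applied to
$b$, and it is computed once.

\begin{theorem}\label{thm:opt}
Suppose Assumption~\ref{ass:mom} holds.
\begin{enumerate}
\item[(a)] For every $A$ with spectrum in $[1/\kappa,1]$, both versions of
\eqref{eq:optprop} satisfy
\[
 \cT\le C\Big(1+\frac{\kappa\,d^{1/(4L+1)}}{L^2}\Big).
\]
Version \eqref{eq:first} belongs to $\cP_L$. Version \eqref{eq:second} belongs to
$\cP_{3L+1}$, and has
\begin{equation}\label{eq:cheap}
 \alpha(x,y)=1\wedge\ee^{\psi(x)-\psi(y)},\qquad
 \psi(x)=\phi_d(x)+\tfrac h2\big|(hA)^L(Ax-b)\big|^2.
\end{equation}
\item[(b)] Suppose $A$ has eigenvalues
\begin{equation}\label{eq:nodes}
 t_i=\frac{1+\kappa^{-1}}2+\frac{1-\kappa^{-1}}2\cos\frac{(i-1)\pi}{d-1},
 \qquad i=1,\dots,d.
\end{equation}
If $L\le d/120$, then every proposal in $\cP_L$ satisfies
\[
 \cT\ge c\Big(1+\frac{\kappa\,d^{1/(4L+1)}}{L^2}\Big).
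\]
\end{enumerate}
\end{theorem}

Version \eqref{eq:first} shows that the exponent $1/(4L+1)$ is exact, but its acceptance ratio
involves $\Sigma^{-1}$. Version \eqref{eq:second} avoids this at the price of a constant factor
in $L$. A complete MH iteration then takes at most $4L+2$ multiplications and one evaluation of
$\phi_d$. It uses no linear solve, factorization or eigenvector of $A$.

We measure the cost of an effective sample by $L\cT$.

\begin{corollary}\label{cor:cost}
Suppose Assumption~\ref{ass:mom} holds and $d\ge2$, and put
\[
 L_*=\sqrt\kappa+\frac{\log d}{\log(\ee+\log d/\sqrt\kappa)}.
\]
For every $A$ with spectrum in $[1/\kappa,1]$, proposal \eqref{eq:optprop} with
$L=\lceil L_*\rceil$ has $\cT\le C$, and
\[
 \inf_{L\ge1}\ \inf_{\cP_L}\ L\cT\le C\min\{d,L_*\}.
\]
For the spectrum \eqref{eq:nodes} the left side is at least $c\min\{d,L_*\}$. This lower bound
persists, with $L$ replaced by its mean, if each iteration uses a proposal with $k=0$ drawn from
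a fixed distribution on $\bigcup_L\cP_L$.
\end{corollary}

The function $L_*$ has the same form as the query complexity of quantum Hamiltonian simulation
for time $\sqrt\kappa$ and accuracy $1/d$ \cite{GSLW}, which also comes from polynomial
approximation.

When $\lambda_i\asymp i^a$ with $a>0$, we have $\kappa\asymp d^{2a}$. The Langevin proposals
above then cost order $d^{1/3+2a}$ per effective sample, and HMC costs at least order
$d^{1/4+a}$. Proposal \eqref{eq:optprop} costs $\mathcal O(d^a)$. For $a=0$ it costs
$\mathcal O(\log d/\log\log d)$.

\section{Discussion}\label{sec:disc}

The matrix $K$ and vector $k$ record how far an AR(1) proposal is from being reversible for the
reference measure, and they determine the acceptance probability for a Gaussian target. When
$\|K\|$ is small and $\sigma$ is bounded, the smallest eigenvalue of the noise determines the
order of the worst-case autocorrelation time. Designing a proposal thus becomes a question about
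polynomials, which Theorem~\ref{thm:opt} answers up to constants.

The results have limits. They concern chains in equilibrium and exact arithmetic, so they say
nothing about burn-in or rounding error. The constants are not optimized, and we do not claim an
optimal acceptance rate for \eqref{eq:optprop}. The lower bound is for MH algorithms with
proposals \eqref{eq:poly}. It does not cover state-dependent coefficients, as in Lanczos methods,
or non-reversible chains that retain a momentum. Finally, Assumption~\ref{ass:mom} keeps the
target close to the reference measure. A known positive semidefinite quadratic part of $\phi_d$
can be moved into $A$, since Sections~\ref{sec:g} and~\ref{sec:ng} need no commutation. We have
not bounded $\cT$ for general likelihoods of faster growth.

\appendix
\section{Proofs of theorems}

\subsection{Proof of Theorem \ref{thm:ng} and Corollary \ref{cor:ng}}

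\begin{proof}[Proof of Theorem \ref{thm:ng}]
We show that for any function $\chi=\chi(w)$,
\begin{equation}\label{eq:chi}
 |\Ep[\chi\alpha]-\Ep[\chi\bar\alpha]|\le E_n\|\chi\|_4.
\end{equation}
The theorem follows, after enlarging $C$, by taking $\chi=1$ and $\chi=(v^TS^{1/2}w)^2$. For the
latter, $\|\chi\|_4\le C(1+|k|^2)v^TSv$.

Let $\xi\sim\normal(0,1)$ be independent of $(x,y)$, and put $\bar Z=-2k^Tw-s^2/2+s\xi$. For a
positive function $r$ and a random variable $X$, define
\[
 I(r,X)=\E\big[\chi\cdot\big(r(x)\wedge r(y)\ee^X\big)\big].
\]
Since $k^Tw=g^TS^{-1}(y-x)$, we have $\Ep[\chi\alpha]=I(\rho,Z)$ and
$\Ep[\chi\bar\alpha]=I(\rho,\bar Z)$. Fix an orthogonal projection $U$ of rank at most $n$. Let
$\bar\rho=\E[\rho\mid Ux]$ and $\epsilon=\|\rho-\bar\rho\|_2$.

First we replace $\rho$ by $\bar\rho$. By \eqref{eq:swap},
$\|(\rho-\bar\rho)(y)\ee^{Z/2}\|_2=\epsilon$. H\"older's inequality with exponents $(4,2,4)$
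therefore gives
\begin{align*}
 |I(\rho,Z)-I(\bar\rho,Z)|&\le\|\chi\|_4\,\epsilon\,\big(1+\|\ee^{Z/2}\|_4\big),\\
 |I(\rho,\bar Z)-I(\bar\rho,\bar Z)|&\le\|\chi\|_4\,\epsilon\,\big(1+\|\ee^{-2k^Tw-Z/2}\|_4\big),
\end{align*}
where in the second line we first integrated out $\xi$. By Lemma~\ref{lem:mom}, both are at most
$2\ee^{C\sigma^2}\epsilon\|\chi\|_4$.

Next we compare $I(\bar\rho,Z)$ with $I(\bar\rho,\bar Z)$. Let $\Pi$ be the orthogonal projection
onto the range of $B^{1/2}U$, which has rank at most $n$. Because $x=B^{1/2}\zeta-D(w-k)$ and
$y=x+S^{1/2}w$, both $Ux$ and $Uy$ are functions of $(w,\Pi\zeta)$. So are
\[
 t=\log\frac{\bar\rho(y)}{\bar\rho(x)}-2k^Tw,\qquad
 t'=-\zeta^T\Pi Kw-\tfrac12|\Pi Kw|^2,\qquad s'=|(I-\Pi)Kw|.
\]
Integrating out $(I-\Pi)\zeta$ in \eqref{eq:Z}, and $\xi$ in $\bar Z$, gives
\[
 I(\bar\rho,Z)-I(\bar\rho,\bar Z)
 =\E\big[\chi\,\bar\rho(x)\big(\Psi_{s'}(t+t')-\Psi_s(t)\big)\big].
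\]
As $\Psi$ is Lipschitz and takes values in $[0,1]$,
\[
 |\Psi_{s'}(t+t')-\Psi_s(t)|\le(1\wedge|t'|)+|s'-s|
 \le|\zeta^T\Pi Kw|+2|\Pi Kw|+\big||Kw|-s\big|.
\]
By independence of $\zeta$ and $w$, the first two terms have $L^4$ norm at most
\[
 C\big\||\Pi Kw|\big\|_4\le C(\|\Pi K\|_F+|Kk|)\le C(\sqrt n+|k|)\|K\|.
\]
Lemma~\ref{lem:mom} bounds the third. Apply H\"older's inequality with
$\|\bar\rho\|_2\le\|\rho\|_2$, and take the infimum over $U$, to get \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ng}]
Let $L_R$ be the Lipschitz constant in Assumption~\ref{ass:lip}. Extend $\rho$ from
$\{|x|_*\le R\}$ to a function $\rho_R$ on $\bbR^d$ with the same Lipschitz constant and the same
bound. Since $\E[|x|_*^2]\le C$, we have $\|\rho-\rho_R\|_2\le C/R$.

Let $U$ project onto the $n\wedge d$ coordinates with the largest weights. All other weights are
at most $C/n$. The Gaussian Poincar\'e inequality in those other coordinates gives
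$\|\rho_R-\E[\rho_R\mid Ux]\|_2\le CL_R/\sqrt n$. Thus $\epsilon_n\le C/R+CL_R/\sqrt n$, so
$\epsilon_n\to0$ uniformly in $d$. Letting $d\to\infty$ and then $n\to\infty$ proves the first
claim.

If $\|S\|\to0$, then $\|D\|\le\frac12(\|S\|^{1/2}+\|K\|)\to0$. Put $u=S^{1/2}v/|S^{1/2}v|$, so that
$u^Tk=v^Tg/(v^TSv)^{1/2}\to0$. Since $\rho$ is bounded, the term $D^Tx$ in \eqref{eq:w} contributes
$\mathrm o(1)$ to $u^Tw$ and $k^Tw$, in every moment, when $x\sim\pi_d$. The term $S^{-1/2}\nu$ is
normal with covariance $I-D^TD$. Hence $u^Tw$ and $k^Tw$ are asymptotically independent, with laws
$\normal(0,1)$ and $\normal(|k|^2,|k|^2)$, and have bounded moments. Also
$\bar\alpha-\Psi_s(-2k^Tw)\to0$ in probability. Both limits now follow from
$\E[\Psi_s(-2k^Tw)]=2\Phi(-\sigma/2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iact}}

Write $\Delta H=H(y)-H(x)$. By \eqref{eq:swap}, the Dirichlet form of the MH chain is
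$\cE(H)=\frac12\E[W(\Delta H)^2]$. We use two standard facts. The first is the variational formula
for a reversible chain \cite{KV},
\begin{equation}\label{eq:kv}
 \mathrm{var}(f)+\mathrm{Var}_{\pi_d}[f]=2\sup_H\frac{\mathrm{Cov}_{\pi_d}[f,H]^2}{\cE(H)},
\end{equation}
where $H$ ranges over non-constant functions in $L^2(\pi_d)$, or equivalently over bounded ones. The
second is the Maurey-Pisier inequality \cite{Pisier}. For Lipschitz $H$ and $x\sim\normal(0,I)$ it
gives, with an absolute constant,
\begin{equation}\label{eq:pisier}
 \|H-\E[H]\|_{3/2}\le C\big\||\nabla H|\big\|_{3/2}.
\end{equation}
The next lemma adapts Ledoux's smoothing argument \cite{Ledoux}, with the proposal in place of the
heat semigroup.

\begin{lemma}\label{lem:poinc}
If $\|K\|\le1$, then for each bounded $H$ there is a constant $m$ such that
$\|H-m\|_{3/2}\le C\delta^{-1/2}\|\Delta H\|_{3/2}$.
\end{lemma}

\begin{proof}
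From $S^{1/2}=B^{1/2}K+2D$ we get $\|S\|\le9$, and hence $\|G\|\le4$ and $\delta\le9$. Let
$\bar H(x)=\E[H(y)\mid x]$. Jensen's inequality gives $\|H-\bar H\|_{3/2}\le\|\Delta H\|_{3/2}$. With
$\xi=\Sigma^{-1/2}\nu$, differentiating the proposal density gives
\[
 \nabla\bar H(x)=G^T\Sigma^{-1/2}\E[\xi\,\Delta H\mid x].
\]
For a unit vector $u$, H\"older's inequality gives
$|\E[u^T\xi\,\Delta H\mid x]|\le C\,\E[|\Delta H|^{3/2}\mid x]^{2/3}$. Therefore
$\big\||\nabla\bar H|\big\|_{3/2}\le C\delta^{-1/2}\|\Delta H\|_{3/2}$. Apply \eqref{eq:pisier} to
$\bar H$, and take $m=\E[\bar H]$.
\end{proof}

\begin{proof}[Proof of the upper bound]
By the Cauchy-Schwarz inequality, \eqref{eq:swap} and Lemma~\ref{lem:mom},
\[
 \E[W^{-3}]\le\E[\rho(x)^{-3}]+\E[\rho(y)^{-6}\ee^Z]^{1/2}\E[\ee^{-7Z}]^{1/2}
 \le C\ee^{C\sigma^2}.
\]
Hence
\[
 \|\Delta H\|_{3/2}\le\|W^{1/2}\Delta H\|_2\|W^{-1/2}\|_6\le C\ee^{C\sigma^2}\cE(H)^{1/2}.
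\]
Suppose $\Ep[f^4]\le1$, and put $f_0=f-\Ep[f]$. Then
$\|\rho f_0\|_3\le\|\rho^{1/4}f_0\|_4\|\rho^{3/4}\|_{12}\le C$. Lemma~\ref{lem:poinc} now gives
\[
 |\mathrm{Cov}_{\pi_d}[f,H]|=|\E[\rho f_0(H-m)]|\le C\ee^{C\sigma^2}\delta^{-1/2}\cE(H)^{1/2},
\]
and \eqref{eq:kv} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds]
By \eqref{eq:aff}, $\bar\Gamma(x,y)=J^2\sqrt{\Gamma(x,y)\Gamma(y,x)}$ is a probability density. In the
variables $m=(x+y)/2$ and $u=(y-x)/2$, the function $-2\log\bar\Gamma$ is a constant plus
\[
 |m|^2+|\Sigma^{-1/2}((I-G)m-g)|^2+|u|^2+|\Sigma^{-1/2}(I+G)u|^2.
\]
So under $\bar\Gamma$ the vectors $m\sim\normal(\bar m,C_-)$ and $u\sim\normal(0,C_+)$ are independent,
where $\bar m=0$ if $g=0$, and
\[
 C_\pm=\big(I+(I\pm G)^T\Sigma^{-1}(I\pm G)\big)^{-1}\preceq I.
\]

For a unit vector $v$, let $f$ be the function $(v^T(x-\bar m))^2$, centred and scaled to have unit
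variance under $\tilde\pi_d$. The variance before scaling is at least $2$, so
$|\Delta f|\le4|v^Tu|\,|v^T(m-\bar m)|$. A minimum is at most a geometric mean, so
$W\Gamma\le J^{-2}\sqrt{\rho(x)\rho(y)}\,\bar\Gamma$. Also, by Cauchy-Schwarz,
$J^{-2}\int\rho(x)\rho(y)\bar\Gamma\le\|\rho\|_2^2$. A second use of Cauchy-Schwarz yields
\begin{equation}\label{eq:test}
 \cE(f)\le\tfrac12\|\rho\|_2\,J^{-1}\Big(\int(\Delta f)^4\bar\Gamma\Big)^{1/2}
 \le CJ^{-1}(v^TC_+v)(v^TC_-v).
\end{equation}

The function $f$ is a standardized quadratic in one normal variable, so $\|f\|_8\le C$. It follows that
$\Ep[f^4]\le C$. With $f_0=f-\Ep[f]$,
\[
 1\le\E[f_0^2]^2\le\E[\rho f_0^2]\,\E[f_0^2/\rho]\le C\,\mathrm{Var}_{\pi_d}[f].
\]
Taking $H=f$ in \eqref{eq:kv} therefore gives
\begin{equation}\label{eq:testT}
 \cT\ge c/\cE(f).
\end{equation}

The matrices $\Sigma^{-1/2}(I\pm G)$ add up to $2\Sigma^{-1/2}$, so one of them has norm at least
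$\delta^{-1/2}$. We can thus choose $v$ with $(v^TC_+v)(v^TC_-v)\le(1+\delta^{-1})^{-1}$, which proves
\eqref{eq:lower}. If $\|K\|\le1/25$, then $\log(1+t)\ge t/(1+t)$ gives $\log J\ge\sigma^2/17$. This is
the lower bound in \eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

For a proposal \eqref{eq:poly}, define
\[
 Y(t)=t\sum_{j\ge1}p_j(t)^2,\qquad R(t)=p_0(t)^2+Y(t)-1.
\]
Pass to standard coordinates and an eigenbasis of $A$, with eigenvalues $t_i$. By \eqref{eq:diag},
\begin{equation}\label{eq:KR}
 G_i=p_0(t_i),\qquad\Sigma_i=Y(t_i),\qquad K_i=R(t_i)/\sqrt{Y(t_i)}.
\end{equation}
We need three classical facts about a real polynomial $p$ of degree at most $N$, see \cite{Rivlin}. Here
$T_j$ is the $j$th Chebyshev polynomial.
\begin{enumerate}
\item[(P1)] If $|p|\le1$ on $[-1,1]$ and $|u|\ge1$, then
$|p(u)|\le(|u|+\sqrt{u^2-1})^N\le(2|u|)^N$.
\item[(P2)] On $[0,\Lambda]$, Markov's inequality $\max|p'|\le2N^2\Lambda^{-1}\max|p|$ holds.
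\item[(P3)] If $p=\sum_{j\le N}a_jT_j$ and $N\le d-1$, then discrete orthogonality gives
$\sum_{i=0}^{d-1}p(\cos\frac{i\pi}{d-1})^2\ge\frac{d-1}2\sum_ja_j^2$.
\end{enumerate}

\begin{lemma}\label{lem:F}
The polynomial $F$ is positive on $\bbR$, and $\frac14\min\{1,n^2z\}\le zF(z)\le1$ for $0\le z\le1$.
\end{lemma}

\begin{proof}
With $z=\sin^2\theta$, we have $\sin((2j+1)\theta)/\sin\theta=1+2\sum_{l=1}^jT_l(1-2z)$. So $nF$ is a sum
of squares of polynomials, the first of which is $1$. For $0<\theta<\pi/2$,
\[
 zF(z)=\frac1n\sum_{j<n}\sin^2((2j+1)\theta)=\frac12-\frac{\sin4n\theta}{4n\sin2\theta},
\]
which is at most $1$. If $\theta\le\pi/(4n)$, then $\sin t\ge2t/\pi$ on $[0,\pi/2]$ bounds the average
below by $4\theta^2(4n^2-1)/(3\pi^2)\ge n^2z/4$. If $\pi/(4n)\le\theta\le\pi/2-\pi/(4n)$, then
$\sin2\theta\ge1/n$, so $zF(z)\ge1/4$. For larger $\theta$ we have $\sin4n\theta\le0$, so $zF(z)\ge1/2$.
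\end{proof}

\begin{proof}[Proof of part (a)]
First consider \eqref{eq:first}. Here $\deg P\le L$ and $\deg Q=2L$. For $z\le1$ we have $P(z)\ge0$, so
$Q(z)>0$. For $z>1$, (P1) gives $|P(z)|\le(4z)^L$, so
\[
 Q(z)=\frac{1-P(z)^2}{z}+(4z)^{2L}>0.
\]
The proposal is thus well defined and lies in $\cP_L$. For $t\in(0,1]$ and $z=ht$,
\[
 Y(t)=zQ(z)\ge zF(z)\ge z/4,\qquad R(t)=z(4z)^{2L}.
\]
Hence $R(t)^2/Y(t)\le(4z)^{4L+1}$.

Next consider \eqref{eq:second}. Here $\deg P\le3L+1$ and $\deg Q\le4L$. We have $0\le P\le1$ on $[0,1]$.
Elsewhere $z(1-z^{2L+1})<0$, so $P>1$. Thus $Q>0$ on $\bbR$. Since $1-P^2=(1-z^{2L+1})zQ$, for
$t\in(0,1]$ and $z=ht$ we get
\[
 zF(z)\le Y(t)=zQ(z)\le2,\qquad R(t)=z^{2L+1}Y(t).
\]
Hence $R(t)^2/Y(t)\le2z^{4L+2}\le(4z)^{4L+1}$ again.

In both cases the choice of $g$ makes $k=0$. By \eqref{eq:KR} and Lemma~\ref{lem:F},
\[
 \|K\|^2\le\sigma^2\le d(4h)^{4L+1}=\frac1{625},\qquad
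 \delta\ge\frac14\min\Big\{1,\frac{L^2h}{4\kappa}\Big\}.
\]
As $h\ge d^{-1/(4L+1)}/15$, the bound on $\cT$ follows from Theorem~\ref{thm:iact}.

Finally, for a diagonal proposal with $k=0$, direct substitution in standard coordinates gives
\[
 Z=\frac12\sum_i\Big(1-\frac{1-G_i^2}{\Sigma_i}\Big)(x_i^2-y_i^2).
\]
For \eqref{eq:second} the bracket equals $(ht_i)^{2L+1}$. In the original coordinates,
$\sum_i(ht_i)^{2L+1}x_i^2$ becomes $h|(hA)^L(Ax-b)|^2$, which proves \eqref{eq:cheap}.
\end{proof}

\begin{proof}[Proof of part (b)]
Since $t_d=1/\kappa$, we have $\delta\le Y(1/\kappa)$. In view of \eqref{eq:lower} and $J\ge1$, it suffices
to prove
\begin{equation}\label{eq:goal}
 J\Big(1+\frac1{Y(1/\kappa)}\Big)\ge c\,\frac{\kappa\,d^{1/(2N-1)}}{N^2},\qquad N=2L+1.
\end{equation}
The polynomials $Y$ and $R$ have degree at most $N$. They satisfy $Y(0)=0$ and
\begin{equation}\label{eq:pos}
 0\le Y(t)\le1+R(t)\qquad\text{for all }t\ge0.
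\end{equation}
The argument rests on the fact that \eqref{eq:pos} holds beyond the spectrum of $A$.

Let $u(t)=(2t-1-\kappa^{-1})/(1-\kappa^{-1})$ and $\mathcal R=\sum_iR(t_i)^2$. Expand $R$ in the polynomials
$T_j(u(t))$. Then Cauchy-Schwarz and (P3) give, for every real $t$,
\begin{equation}\label{eq:chris}
 R(t)^2\le\frac{2(N+1)}{d-1}\,\mathcal R\,\max_{j\le N}T_j(u(t))^2.
\end{equation}
Because $d\ge120L$, this implies $R(t_i)^2\le\mathcal R/14$ for each $i$.

We now bound $\mathcal R$ in terms of $J$. Relabel the eigenvalues so that $|K_i|$ is non-increasing, and put
$X=\sum_{i\ge8}K_i^2$. Split the indices into their eight residue classes modulo $8$. By monotonicity, the sum
of $K_i^2$ over each class is at least $X/8$. Therefore
\[
 J^4\ge\prod_i(1+K_i^2/4)\ge(1+X/32)^8,\qquad\text{so}\qquad 1+X\le32J^{1/2}.
\]
The first seven indices contribute at most half of $\mathcal R$, so
$\mathcal R\le2\sum_{i\ge8}K_i^2Y(t_i)$. From $Y(t_i)-1\le|K_i|\sqrt{Y(t_i)}$ we get
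$\sqrt{Y(t_i)}\le1+|K_i|$, and hence $Y(t_i)\le2(1+X)$ for $i\ge8$. It follows that
\begin{equation}\label{eq:Rb}
 \mathcal R\le CJ\qquad\text{and}\qquad\mathcal R\le CJ\max_{[0,1]}Y.
\end{equation}

Set $\Lambda=c_0(d/J)^{1/(2N-1)}$, where $c_0$ is a small absolute constant. There are two cases.

Suppose $\Lambda\ge1$, and let $Y_*=\max_{[0,\Lambda]}Y$. By (P2), $Y(t)\le2N^2Y_*t/\Lambda$ on $[0,\Lambda]$.
On that interval $|u(t)|\le4\Lambda$, since $\kappa\ge2$. So (P1), \eqref{eq:chris} and the second bound in
\eqref{eq:Rb} give
\[
 \max_{[0,\Lambda]}R^2\le C\,\frac Nd\,J\,\frac{N^2Y_*}{\Lambda}\,(8\Lambda)^{2N}
 =CN^364^Nc_0^{2N-1}Y_*.
\]
Choose $c_0$ so that the right side is at most $Y_*$ for every $N\ge3$. Then \eqref{eq:pos} gives
$Y_*\le1+\sqrt{Y_*}$, so $Y_*\le3$. Hence $Y(1/\kappa)\le6N^2/(\kappa\Lambda)$. Since
$J\Lambda\ge c_0d^{1/(2N-1)}$, this proves \eqref{eq:goal}.

Suppose instead that $\Lambda<1$. Then $c_0d^{1/(2N-1)}\le J^{1/2}$, so it is enough to bound the left side of
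\eqref{eq:goal} below by $cJ^{1/2}\kappa/N^2$. This is immediate if $N^2\ge\kappa$. If $N^2<\kappa$, then on
$[0,1]$ we have $|u(t)|\le(\kappa+1)/(\kappa-1)$, and (P1) gives
\[
 |T_j(u(t))|\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^N\le\ee^3,\qquad j\le N.
\]
By \eqref{eq:pos}, \eqref{eq:chris} and the first bound in \eqref{eq:Rb}, $\max_{[0,1]}Y\le CJ^{1/2}$. Then (P2)
gives $Y(1/\kappa)\le CN^2J^{1/2}/\kappa$, as required.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cost}}

\begin{proof}
Put $u=\log d/\sqrt\kappa$ and $r=L/\sqrt\kappa$. Since $4L\le4L+1\le5L$,
\[
 r^{-2}\ee^{u/(5r)}\le\frac{\kappa\,d^{1/(4L+1)}}{L^2}\le r^{-2}\ee^{u/(4r)}.
\]
If $L\ge L_*$ then $r\ge1+u/\log(\ee+u)$, so the right side is at most $r^{-2}(\ee+u)^{1/4}\le C$.
Theorem~\ref{thm:opt}(a) then gives $\cT\le C$. Also, by polynomial interpolation of $t^{-1/2}$ at the
eigenvalues, $\cP_{d-1}$ contains the independent draw from $\tilde\pi_d$. This has $\sigma=0$ and $\delta=1$,
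and so $\cT\le C$. The upper bound follows.

For the lower bound, if $L>d/120$ then $L\cT\ge cd$ by \eqref{eq:lower}. Otherwise
Theorem~\ref{thm:opt}(b) gives
\[
 L\cT\ge c\sqrt\kappa\,\big(r+r^{-1}\ee^{u/(5r)}\big).
\]
The bracket is at least $2$. It is also at least $r_0=u/(10\log(\ee+u))$, because for $r<r_0$ its second term
exceeds $(\ee+u)^2/u\ge r_0$. Hence $L\cT\ge cL_*$.

For a random choice of proposals with $k=0$, take $v$ in \eqref{eq:test} to be the eigenvector of $A$ with
eigenvalue $1/\kappa$. Then $\bar m=0$, so the test function $f$ is the same for every proposal. One of
$(1\pm p_0(1/\kappa))^2$ is at least $1$, so $(v^TC_+v)(v^TC_-v)\le(1+1/Y(1/\kappa))^{-1}$. By \eqref{eq:test},
\eqref{eq:goal} and the calculation above, each proposal in $\cP_L$ has $\cE(f)\le CL/\min\{d,L_*\}$. The
Dirichlet form of the mixture is the average of these forms, and \eqref{eq:testT} applies to the mixture since
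it is reversible. This completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALPW22} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang (2022). Comparison of Markov chains via weak
Poincar\'e inequalities with application to pseudo-marginal MCMC. \emph{Ann. Statist.} \textbf{50}.

\bibitem{ALPW24} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang (2024). Explicit convergence bounds for Metropolis
Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} \textbf{34}.

\bibitem{AGS} S.~Apers, S.~Gribling and D.~Szil\'agyi (2024). Hamiltonian Monte Carlo for efficient Gaussian
sampling: long and random steps. \emph{J. Mach. Learn. Res.} \textbf{25}.

\bibitem{BPRSS} A.~Beskos, N.~Pillai, G.~Roberts, J.~M. Sanz-Serna and A.~Stuart (2013). Optimal tuning of the
hybrid Monte Carlo algorithm. \emph{Bernoulli} \textbf{19}.

\bibitem{BRS} A.~Beskos, G.~Roberts and A.~Stuart (2009). Optimal scalings for local Metropolis-Hastings chains
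on nonproduct targets in high dimensions. \emph{Ann. Appl. Probab.} \textbf{19}.

\bibitem{CSS} M.~P. Calvo, D.~Sanz-Alonso and J.~M. Sanz-Serna (2019). HMC: avoiding rejections by not using
leapfrog and some results on the acceptance rate. arXiv:1912.03253.

\bibitem{Chewi} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu and S.~Narayanan (2024). Query lower bounds for
log-concave sampling. \emph{J. ACM} \textbf{71}.

\bibitem{DL} G.~Deligiannidis and A.~Lee (2018). Which ergodic averages have finite asymptotic variance?
\emph{Ann. Appl. Probab.} \textbf{28}.

\bibitem{DSZ} P.~Dobson, J.~M. Sanz-Serna and K.~C. Zygalakis (2026). Optimal scaling of MCMC algorithms: the
Hamiltonian approach. arXiv:2607.00586.

\bibitem{DRVZ} A.~Durmus, G.~O. Roberts, G.~Vilmart and K.~C. Zygalakis (2017). Fast Langevin based algorithm
for MCMC in high dimensions. \emph{Ann. Appl. Probab.} \textbf{27}.

\bibitem{FP} C.~Fox and A.~Parker (2017). Accelerated Gibbs sampling of normal distributions using matrix
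splittings and polynomials. \emph{Bernoulli} \textbf{23}.

\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low and N.~Wiebe (2019). Quantum singular value transformation and
beyond. \emph{Proc. 51st ACM Symposium on Theory of Computing}.

\bibitem{HSV} M.~Hairer, A.~M. Stuart and S.~J. Vollmer (2014). Spectral gaps for a Metropolis-Hastings
algorithm in infinite dimensions. \emph{Ann. Appl. Probab.} \textbf{24}.

\bibitem{KR} M.~Kim and V.~Rao (2026). Spectral gap inheritance for Metropolis-Hastings with reversible
proposals. arXiv:2611.02381.

\bibitem{KV} C.~Kipnis and S.~R.~S. Varadhan (1986). Central limit theorem for additive functionals of
reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} \textbf{104}.

\bibitem{Ledoux} M.~Ledoux (1994). A simple analytic proof of an inequality by P.~Buser.
\emph{Proc. Amer. Math. Soc.} \textbf{121}.

\bibitem{LST} Y.~T. Lee, R.~Shen and K.~Tian (2021). Lower bounds on Metropolized sampling methods for
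well-conditioned distributions. \emph{Adv. Neural Inf. Process. Syst.} \textbf{34}.

\bibitem{NF} R.~A. Norton and C.~Fox (2016). Tuning of MCMC with Langevin, Hamiltonian, and other stochastic
autoregressive proposals. arXiv:1610.00781.

\bibitem{PST} N.~S. Pillai, A.~M. Stuart and A.~H. Thi\'ery (2012). Optimal scaling and diffusion limits for the
Langevin algorithm in high dimensions. \emph{Ann. Appl. Probab.} \textbf{22}.

\bibitem{Pisier} G.~Pisier (1986). Probabilistic methods in the geometry of Banach spaces. In
\emph{Probability and Analysis}, Lecture Notes in Math. \textbf{1206}. Springer.

\bibitem{Pitt} M.~K. Pitt (2026). Autoregressive proposals based upon Laplace approximations. arXiv:2612.17215.

\bibitem{PSGK} M.~K. Pitt, R.~S. Silva, P.~Giordani and R.~Kohn (2012). On some properties of Markov chain Monte
Carlo simulation methods based on the particle filter. \emph{J. Econometrics} \textbf{171}.

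\bibitem{Rivlin} T.~J. Rivlin (1990). \emph{Chebyshev Polynomials}, 2nd ed. Wiley.

\bibitem{RR} G.~O. Roberts and J.~S. Rosenthal (1998). Optimal scaling of discrete approximations to Langevin
diffusions. \emph{J. R. Stat. Soc. Ser. B} \textbf{60}.

\bibitem{SR} C.~Sherlock and G.~Roberts (2009). Optimal scaling of the random walk Metropolis on elliptically
symmetric unimodal targets. \emph{Bernoulli} \textbf{15}.

\bibitem{VK} J.~Vogrinc and W.~S. Kendall (2021). Counterexamples for optimal scaling of Metropolis-Hastings
chains with rough target densities. \emph{Ann. Appl. Probab.} \textbf{31}.

\end{thebibliography}
\end{document}
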